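# Variational Free Energies without a Hard Phase: Near-Exact Compressed Sensing with Multiscale Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the direct minimization of a variational free energy for compressed sensing at linear sparsity. The ansatz is Gaussian, one variance is learned for each measurement and each coefficient, and the Kullback–Leibler term has a weight slightly above one. For every measurement rate $\alpha$ above the signal density $\rho$ and every $\delta>0$, we give a sparse ensemble of *iid* matrices on which this free energy has no spurious stationary points, in the following sense. For any fixed signal, with high probability, every stationary point recovers all but a fraction $\delta$ of the coefficients to within a constant times the noise level. Coordinate descent therefore reaches the information-theoretic threshold in polynomial time, without spatial coupling and without knowledge of the prior. The nonzero matrix entries must be spread over many orders of magnitude, and the constants are very large, but they do not depend on the dimension. With such entries, we also show that recovery on an arbitrary sparse graph is governed by Hall's matching condition.

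## I. Introduction

Approximate message passing (AMP) is very effective for compressed sensing (CS) with random matrices, but it can fail to converge. Krzakala, Manoel, Tramel and Zdeborová [1] proposed to minimize a free energy instead. They found numerically that the mean field approach improves greatly when the noise variance is learned, an idea that goes back to [2], and that minimizing the Bethe free energy reproduces the AMP threshold. They asked for a minimization procedure with guarantees at that level of performance. We show here that, on suitable *iid* matrices, noise learning provably reaches the optimal threshold.

We observe
$$\mathbf y=F\mathbf x+\xi,\qquad \|\xi\|^2\le M\Delta_0, \tag{1}$$
where $F$ is an $M\times N$ matrix with $M=\lfloor\alpha N\rfloor\le N$, and $\mathbf x$ has a support $S$ of density $\rho$. The bound $\Delta_0>0$ is known. Without noise it can be taken as small as one likes.

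Recovery is information-theoretically possible for $\alpha>\rho$ [3]. For Gaussian matrices and Gauss–Bernoulli signals, however, AMP stalls at a positive error on a whole interval $\rho<\alpha<\alpha_{\rm AMP}(\rho)$ [4], and no first order method with a bounded number of iterations does better [5]. This interval is the *hard phase*. The established way to remove it is to give up *iid* entries and use spatial coupling [4], [6]. That approach was made rigorous in [7], for a decoder which knows the empirical distribution of the signal.

We keep the entries *iid* and change their law. Call a random variable **$T$-spread** if the logarithm of its absolute value has a density bounded by $1/T$. An example is $\pm e^{-TU}$ with $U$ uniform on $[0,1]$. Our matrices are sparse, and their nonzero entries are independent and $T$-spread for a large constant $T$. The estimate is obtained by minimizing
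$$\lambda\,D_{KL}(Q\,\|\,P_\gamma)-\langle\log P_\Delta(\mathbf y|\cdot)\rangle_Q+\sum_\mu\frac{\Delta_0}{2\Delta_\mu} \tag{2}$$
over a trial distribution $Q$ and parameters $\gamma_i\ge0$, $\Delta_\mu>0$. Here $P_\gamma=\prod_i\mathcal N(0,\lambda\gamma_i)$, and $P_\Delta$ is the Gaussian likelihood with variance $\Delta_\mu$ on measurement $\mu$. The weight $\lambda\in(1,2]$ is fixed throughout.

### A. Outline and Main Results

In Sec. II we eliminate $Q$ from (2) and give a coordinate descent which reaches an approximate stationary point in polynomial time, for every matrix. The ingredients of (2) are known. Learning the $\gamma_i$ is sparse Bayesian learning [8], with coordinate updates as in [9]. Separate noise variances appear in robust regression [10], and the weight $\lambda$ in tempered variational inference [11].

Sec. III contains our main results. Theorem 1 shows that, for sparse *iid* matrices with large degree and large $T$, *every* stationary point is accurate on all but $\delta N$ coordinates as soon as $\alpha>\lambda\rho$. Near-exact recovery follows for dense *iid* matrices with sufficiently heavy tails. Recovery of all coordinates follows if a small fraction of Gaussian rows is appended. Theorem 2 treats arbitrary sparse graphs, including band matrices. Up to the factor $\lambda$ and $\delta N$ exceptions, the only obstruction to recovery is one that would remain if the support were known. In Sec. IV we derive the inequality on which both theorems rest.

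Separation of scales has been used before. Sparse Bayesian learning has no spurious local minima when each nonzero coefficient is sufficiently small compared with the previous one [12]. Unequal powers help greedy detection [13], and random column weights help convex decoding [14]. Very heavy-tailed *iid* matrices were proposed in [15], with a guarantee at order $|S|\log N$ measurements. In coding theory, list message passing on optimized irregular graphs reaches the analogous threshold, but it relies on exact equality tests [16]. For Gaussian matrices, a local minimizer of the Bethe free energy is studied in [17], and stationary branches of sparse Bayesian learning in [18]. To our knowledge, no earlier result gives an efficient, noise-stable decoder for *iid* matrices at every $\alpha>\rho$.

All our recovery statements concern a signal chosen independently of the matrix. The noise may be adversarial.

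## II. The Gaussian Approach

### A. A Correlated Ansatz

Write $F_i$ for the columns of $F$ and $e_\mu$ for the standard basis of $\mathbb R^M$. Let $\Gamma$ and $\Delta$ be the diagonal matrices of the $\gamma_i$ and the $\Delta_\mu$, and set
$$\Omega=\Delta+F\Gamma F^{\sf T},\qquad \mathbf p=\Omega^{-1}\mathbf y,\qquad \|v\|_\Omega^2=v^{\sf T}\Omega^{-1}v .$$
The optimal $Q$ in (2) is proportional to $P_\gamma P_\Delta^{1/\lambda}$. It is a correlated Gaussian, whose mean and residual are
$$\mathbf a=\Gamma F^{\sf T}\mathbf p,\qquad \mathbf r=\mathbf y-F\mathbf a=\Delta\mathbf p .$$
The vector $\mathbf a$ is our estimate. Gaussian integration gives the free energy, up to a constant, as
$$2\mathcal F(\gamma,\Delta)=\mathbf y^{\sf T}\Omega^{-1}\mathbf y+\lambda\log\det\Omega-(\lambda-1)\sum_\mu\log\Delta_\mu+\sum_\mu u_\mu, \tag{3}$$
where $u_\mu=\Delta_0/\Delta_\mu$.

Let $A=[\Delta^{1/2},F\Gamma^{1/2}]$, so that $\Omega=AA^{\sf T}$. Then $\Pi=A^{\sf T}\Omega^{-1}A$ is the orthogonal projection of $\mathbb R^{M+N}$ onto $(\ker A)^\perp$. In particular, with the convention $0/0=0$,
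$$\|v+Fw\|_\Omega^2\le\sum_\mu\frac{v_\mu^2}{\Delta_\mu}+\sum_i\frac{w_i^2}{\gamma_i}. \tag{4}$$
The diagonal entries of $\Pi$ are $\pi_\mu=\Delta_\mu\|e_\mu\|_\Omega^2$ and $\pi_i=\gamma_i\|F_i\|_\Omega^2$, and they lie in $[0,1]$. We also attach an energy to each row and each variable,
$$b_\mu=r_\mu p_\mu=\frac{r_\mu^2}{\Delta_\mu},\qquad b_i=a_i\,F_i\cdot\mathbf p=\frac{a_i^2}{\gamma_i}.$$

### B. Stationary Points and Direct Minimization

Differentiating (3) gives
$$2\frac{\partial\mathcal F}{\partial\gamma_i}=\lambda\|F_i\|_\Omega^2-(F_i\cdot\mathbf p)^2,\qquad 2\Delta_\mu\frac{\partial\mathcal F}{\partial\Delta_\mu}=1-\lambda(1-\pi_\mu)-b_\mu-u_\mu .$$
For $0\le\eta\le(\lambda-1)/2$, call a point **$\eta$-stationary** if, for all $i$ and $\mu$,
$$(F_i\cdot\mathbf p)^2\le(\lambda+\eta)\|F_i\|_\Omega^2, \tag{5}$$
$$b_i\ge\lambda\pi_i-\eta, \tag{6}$$
$$|1-\lambda(1-\pi_\mu)-b_\mu-u_\mu|\le\eta. \tag{7}$$
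For $\eta=0$ these are the first order conditions under the constraint $\gamma\ge0$. Every stationary point, whether a local minimum or a saddle, is thus $\eta$-stationary.

**Proposition 1.** *For every $F$, $\mathbf y$ and $0<\eta\le(\lambda-1)/2$, coordinate descent on $\mathcal F$ finds an $\eta$-stationary point after at most*
$$24M\eta^{-2}\log\Big(1+\frac{\|\mathbf y\|^2}{M\Delta_0}\Big)$$
*updates. Each update takes $O(N^2)$ arithmetic operations.*

*Proof.* Since $\det\Omega\ge\prod_\mu\Delta_\mu$, we have $2\mathcal F\ge\sum_\mu(\log\Delta_\mu+u_\mu)\ge M+M\log\Delta_0$. Start from $\gamma=0$ and $\Delta_\mu=\Delta_0+y_\mu^2$, where $2\mathcal F=M+\sum_\mu\log(\Delta_0+y_\mu^2)$. By concavity of the logarithm, it suffices to lower $2\mathcal F$ by $\eta^2/24$ whenever a condition fails. Each of the following updates changes $\Omega$ by a matrix of rank one.

If (5) fails, add $\eta/(\lambda\|F_i\|_\Omega^2)$ to $\gamma_i$. The change in $2\mathcal F$ is at most $\lambda\log(1+\eta/\lambda)-\eta\le-\eta^2/6$.

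If (6) fails, then $b_i<2$. Multiply $\gamma_i$ by $1-t$ with $t=\eta/8$. The change is
$$\lambda\log(1-t\pi_i)+\frac{tb_i}{1-t\pi_i}\le-t\eta+4t^2=-\eta^2/16 .$$

If (7) fails, let $G$ be the expression inside the absolute value. Multiply $\Delta_\mu$ by $1+t$ with $t=-(\eta/12)\operatorname{sign}G$. Since $b_\mu+u_\mu\le1+|G|$, the change is
$$\lambda\log(1+t\pi_\mu)-(\lambda-1)\log(1+t)-\frac{tb_\mu}{1+t\pi_\mu}-\frac{tu_\mu}{1+t}\le tG+t^2(5+2|G|)\le-\frac{\eta^2}{24}.$$

The matrices $\Omega^{-1}$ and $\Omega^{-1}F$ are maintained with the Sherman–Morrison formula. ∎

We record some consequences of $\eta$-stationarity. By (7), $b_\mu+u_\mu\le\lambda\pi_\mu-(\lambda-1)/2$. Put $\beta=(\lambda-1)/(2\lambda)$ and $l=\sqrt{\lambda+\eta}$. Together with (5), this gives
$$\pi_\mu\ge\beta,\qquad b_\mu,\,u_\mu\le\lambda\le2,\qquad b_i\le l^2\le3. \tag{8}$$
Call a vector *elementary* if it is a multiple of some $e_\mu$ or some $F_i$. Then (5) and $b_\mu\le\lambda\pi_\mu$ give
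$$|v\cdot\mathbf p|\le l\,\|v\|_\Omega\qquad\text{for every elementary }v. \tag{9}$$

## III. Recovery at the Optimal Threshold

### A. The Balance Inequality

The *graph* of $F$ has the rows and the variables as vertices, with an edge $(\mu,i)$ whenever $F_{\mu i}\ne0$. We write $\partial V$ for the set of rows adjacent to a set $V$ of variables. Fix $\mathbf x$, and fix a graph with
$$\sum_v\deg(v)^2\le DN \tag{10}$$
for a constant $D\ge1$. It has at most $DN$ edges. By Cauchy–Schwarz, any set $Z$ of vertices touches at most $\sqrt{DN|Z|}$ edges. The entries on the edges are independent and $T$-spread.

We say that a property holds **at every near-stationary point for large $T$** if there are constants $T_0\ge1$ and $\eta>0$ such that the following is true for $T\ge T_0$. With probability tending to one as $N\to\infty$, the property holds simultaneously for all $\Delta_0>0$, all $\xi$ satisfying (1), and all $\eta$-stationary points. The constants $T_0,\eta$ and the rate of convergence depend only on the fixed numerical parameters of the statement. They do not depend on $\mathbf x$ or on the particular graph and laws.

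To measure errors, let $\mathbf h=\mathbf x-\mathbf a$. Let $\zeta$ be a standard Gaussian vector in the $N$-dimensional space $\ker A$, and put $z_i=\sqrt{\gamma_i}\,\zeta_i$. Then
$$\zeta_\mu=-(Fz)_\mu/\sqrt{\Delta_\mu},\qquad \mathbb E\,\zeta\zeta^{\sf T}=I-\Pi . \tag{11}$$
The vector $\sqrt\lambda\,z$ has the law of the fluctuation of $Q$ around its mean. Define the *uncertainty* of a variable and the *strength* of an edge by
$$\sigma_i=(h_i^2+\mathbb Ez_i^2)^{1/2},\qquad s_{\mu i}=|F_{\mu i}|\,\sigma_i/\sqrt{\Delta_\mu}.$$

**Proposition 2.** *For every $\delta\in(0,1)$ there are $K\ge1$ and $\theta\in(0,\delta]$ such that the following hold at every near-stationary point for large $T$. All constants depend only on $\lambda,D,\delta$.*

*(i) At most $\delta N$ edges have strength greater than $K$.*

*(ii) Let $R$ be a set of rows and $V$ a set of variables. Suppose that, among the edges with exactly one end in $R\cup V$, at most $\theta N$ have strength $\theta$ or more. Then*
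$$|R|\le\lambda|V\cap S|+10\Big(N\sum_{\mu\in R}u_\mu\Big)^{1/2}+\delta N. \tag{12}$$

Inequality (12) says that each nonzero coefficient can keep, on average, at most $\lambda$ of the learned noise variances far above $\Delta_0$. Any surplus measurements are forced down to the true noise level. We postpone the proof to Sec. IV and first draw the consequences.

### B. Matrices with *iid* Entries

**Theorem 1.** *Let $0<\lambda\rho<\alpha\le1$ and $\delta>0$. There is $d_0$ such that, for each $d\ge d_0$, there is a constant $C=C(\alpha,\rho,\lambda,\delta,d)$ with the following property.*

*Let the entries of $F$ be iid. Each is zero with probability $1-d/N$, and is otherwise drawn from a $T$-spread law with median absolute value $m$. Let $\mathbf x$ be any fixed vector with at most $\rho N$ nonzero entries. Then, at every near-stationary point for large $T$,*
$$|a_i-x_i|\le C\sqrt{\Delta_0}/m\qquad\text{for all but }\delta N\text{ indices }i .$$

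*Proof.* Put $c=((\alpha-\lambda\rho)/20)^2$ and $d_0=32/(c\delta)$. By Chebyshev's inequality, (10) holds with high probability for $D=3(d+d^2)$. We condition on the graph and apply Proposition 2(ii) to all rows and all variables, with $(\alpha-\lambda\rho)/3$ in place of $\delta$. For large $N$ it gives $\sum_\mu u_\mu\ge cN$.

Since $u_\mu\le2$, at least $cN/4$ rows have $u_\mu\ge c/2$. By Proposition 2(i), there is a constant $K$ such that at least $cN/8$ of these rows have no edge of strength above $K$. Each edge of such a row satisfies
$$|F_{\mu i}|\,|h_i|\le K\sqrt{2\Delta_0/c}. \tag{13}$$

Each entry of $F$ has absolute value at least $m$ with probability $d/(2N)$. The probability that some submatrix with at least $cN/8$ rows and $\delta N$ columns contains no such entry is at most $4^Ne^{-c\delta dN/16}\le(4/e^2)^N$. Outside this event, (13) gives the claim with $C=K\sqrt{2/c}$. ∎

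For any $\alpha>\rho$ we may choose $\lambda<\alpha/\rho$. Proposition 1 then gives a polynomial-time decoder which uses no information on the values of the nonzero coefficients. Some exceptional coordinates are unavoidable in this ensemble, since a positive fraction of the columns are zero. A few extra rows remove them.

**Corollary 1.** *Let $\lambda\rho<\alpha$ and $\varepsilon>0$. Take the ensemble of Theorem 1 with $m=1$, with $d$ and then $T$ large enough. Append a matrix $G$ of $n=\lceil\varepsilon N\rceil$ rows with iid $\mathcal N(0,1/n)$ entries. There is a polynomial-time decoder such that, for any fixed $\mathbf x$ with at most $\rho N$ nonzero entries, with high probability,*
$$\|\hat{\mathbf x}-\mathbf x\|^2\le C'N\Delta_0$$
*for every noise of total squared norm at most $M\Delta_0$. Here $C'$ is a constant.*

*Proof.* We use the stable recovery theorem of [19]. It gives $\delta,C_1>0$, depending only on $\varepsilon$, such that $G$ has the following property with high probability. For every $\mathbf h$, given $G\mathbf h$ up to an error of norm at most $e$, constrained $\ell_1$ minimization returns $\mathbf h$ up to an error $C_1(e+\|\mathbf h-\mathbf h_s\|_1/\sqrt s)$. Here $\mathbf h_s$ retains the $s=\lceil\delta N\rceil$ largest entries.

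Compute $\mathbf a$ from the first $M$ rows, using Theorem 1 with this $\delta$. Subtract $G\mathbf a$ from the remaining measurements, estimate $\mathbf h$ as above, and add the result to $\mathbf a$. The bound follows from $\|\mathbf h-\mathbf h_s\|_1\le CN\sqrt{\Delta_0}$. ∎

Theorem 1 also applies to dense matrices whose entry law does not depend on $N$.

**Corollary 2.** *Let $\rho<\alpha\le1$ and $\delta>0$. There are constants $d,C',\kappa_0$ such that the following holds for $0<\kappa\le\kappa_0$. Let $F$ have iid symmetric entries with $\mathbb P(|F_{\mu i}|>t)=t^{-\kappa}$ for $t\ge1$, and put $\tau=(N/d)^{1/\kappa}$. Fix $\mathbf x$ with at most $\rho N$ nonzero entries and $\sum_ix_i^4\le4N$.*

*Then, with high probability and for all noise with $\|\xi\|^2\le M\tau^2$, a polynomial-time decoder finds all but $\delta N$ coefficients to within $C'2^{-1/\kappa}$.*

*Proof.* Choose $\lambda<\alpha/\rho$ and take $d$ from Theorem 1. Write $F=F'+F''$, where $F'$ keeps the entries of absolute value above $\tau$. An entry is kept with probability $d/N$, and $\log(|F_{\mu i}|/\tau)$ is then exponential with rate $\kappa$. Thus $F'$ is as in Theorem 1, with $T=1/\kappa$ and $m=2^{1/\kappa}\tau$.

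The entries of $F''$ are symmetric and bounded by $\tau$. Their variance is at most $\kappa d\tau^2/N\le\tau^2/(4N)$ for small $\kappa$. Since $\|\mathbf x\|^2\le2N$, the independent variables $(F''\mathbf x)_\mu$ have second moment at most $\tau^2/2$ and fourth moment at most $2\tau^4$. Hence $\|F''\mathbf x\|^2\le M\tau^2$ with high probability. Apply Theorem 1 to $F'$, with noise $F''\mathbf x+\xi$ and $\Delta_0=4\tau^2$. ∎

For a Gauss–Bernoulli signal, a typical measurement in this ensemble has size of order $N^{1/\kappa}$. The ratio of the tolerated noise to a typical measurement therefore does not vanish with $N$.

### C. Arbitrary Sparse Graphs

The previous proof used the randomness of the graph. When the entries have a bounded dynamic range, we can do without it.

**Theorem 2.** *Fix $\delta>0$, any graph satisfying (10), and any $\mathbf x$. Let the entries on the edges be independent and $T$-spread, with absolute values in $[1/\Lambda,1]$. There is $C=C(\lambda,D,\delta,\Lambda)$ such that, at every near-stationary point for large $T$, the variables with $|a_i-x_i|>C\sqrt{\Delta_0}$ are contained in a set $V$ with*
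$$|\partial V|\le\lambda|V\cap S|+\delta N. \tag{14}$$
*The constants $T_0$ and $\eta$ depend only on $\lambda,D,\delta$.*

*Proof.* Take $\theta$ from Proposition 2(ii). By part (i), choose $K$ so that at most $\theta N/2$ edges have strength above $K$. Let $L=\max(K\Lambda,1/\theta)$ and $n=\lceil8D/\theta^2\rceil$.

Give row $\mu$ the *level* $\sqrt{\Delta_\mu}$ and variable $i$ the level $\sigma_i$. Consider the $n$ disjoint bands $[t,Lt)$ with $t=L^j\sqrt{\Delta_0}/\delta$ and $0\le j<n$. One of them contains the levels of at most $2N/n$ vertices, and these vertices touch at most $\theta N/2$ edges. Fix this band. Let $R$ and $V$ consist of the rows and variables of level at least $Lt$.

Consider an edge with exactly one end in $R\cup V$ and no end in the band. If that end is the row, the strength is less than $1/L\le\theta$. If it is the variable, the strength exceeds $L/\Lambda\ge K$, and there are at most $\theta N/2$ such edges. Hence Proposition 2(ii) applies, and also $|\partial V|\le|R|+\theta N$.

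On $R$ we have $u_\mu\le\delta^2$, so (12) yields $|\partial V|\le\lambda|V\cap S|+12\delta N$. Outside $V$ we have $|h_i|\le\sigma_i<L^n\sqrt{\Delta_0}/\delta$. Replacing $\delta$ by $\delta/12$ completes the proof. ∎

This is nearly sharp. Suppose that every $U\subset S$ has $|\partial U|\ge\lambda'|U|-\delta_0N$ for some $\lambda'>\lambda$. Then (14) shows that at most $(\delta+\delta_0)N/(\lambda'-\lambda)$ nonzero coefficients are missed.

Conversely, suppose that Hall's condition fails, with $|\partial U|\le|U|-\delta_0N$ for some $U\subset S$. Give the nonzero coefficients independent standard Gaussian values, remove the noise, and reveal $S$. The posterior covariance is then a projection of rank at least $\delta_0N$. At least $\delta_0N/2$ coefficients therefore have posterior variance at least $\delta_0/2$, and no decoder can recover them. Taking $U=S$ shows that the threshold $\alpha=\rho$ cannot be improved.

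**Corollary 3.** *Let $\lambda\rho<\alpha$ and $\delta>0$, and let $d$ be large enough. Take any graph with row degree $d$ and column degree $\alpha d$, with entries as in Theorem 2. Let $S$ contain each index independently with probability $\rho$, and let $\mathbf x$ be independent of the entries. Then, at every near-stationary point for large $T$, all but $\delta N$ coefficients satisfy $|a_i-x_i|\le C\sqrt{\Delta_0}$, for a constant $C$.*

*Proof.* Let $n_\mu$ be the number of neighbors of $\mu$ in $S$. The sum $\sum_\mu(n_\mu-\rho d)_+$ has mean at most $M\sqrt d/2$. By bounded differences, it is at most $M\sqrt d$ with high probability. Counting the edges at $V\cap S$ then gives, for every $V$,
$$|V\cap S|\le(\rho/\alpha)|\partial V|+N/\sqrt d .$$
Apply Theorem 2 with $1/\sqrt d$ in place of $\delta$. We get $(1-\lambda\rho/\alpha)|\partial V|\le3N/\sqrt d$. Finally, $|V|\le|\partial V|/\alpha$. ∎

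The graph in Corollary 3 need not be an expander and may have many short cycles. It can, for instance, be that of a periodic band matrix with no seed.

## IV. Derivation of the Balance Inequality

The idea is that widely spread entries rarely produce terms of comparable size. At a stationary point the relevant edges therefore form nearly a forest, with at most one missed coefficient in each tree. Stationarity then limits the energy which that coefficient can feed into its tree.

Only the two lemmas below use the randomness of $F$. We apply them a bounded number of times, and their events involve only $F$ and $\mathbf x$. This gives the uniformity in $\xi$, $\Delta_0$ and the stationary point.

### A. Two Properties of the Entries

Add to the graph a *ground* vertex. Given $W>0$ and real numbers $\varphi_\mu,\varphi_i$, the *tie graph* of width $W$ consists of

- the edges $(\mu,i)$ with $\big|\log|F_{\mu i}|+\varphi_i-\varphi_\mu\big|\le W$, and
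- an edge from the ground to each $i\in S$ with $\big|\varphi_i-\log|x_i|\big|\le W$.

The *cycle rank* of a graph is the number of edges outside a spanning forest. It cannot increase on passing to a subgraph. The ground edges form a star, so we can always choose a spanning forest which contains them.

**Lemma 1.** *Let $W,\varepsilon>0$. If $T$ is large enough in terms of $D,W,\varepsilon$, then with probability at least $1-e^{-N}$ every tie graph of width $W$ has cycle rank at most $\varepsilon N$.*

*Proof.* There are at most $2^{(D+1)N}$ candidates for the tie graph. For each, fix a spanning forest containing its ground edges. The forest has at most $2N$ edges.

On each forest edge record the integer $\lfloor\log|F_{\mu i}|\rfloor+\lfloor\varphi_i\rfloor-\lfloor\varphi_\mu\rfloor$, or $\lfloor\varphi_i\rfloor-\lfloor\log|x_i|\rfloor$ for a ground edge. There are at most $(2W+4)^{2N}$ records. The record and the entries on the forest determine $\lfloor\varphi_i\rfloor-\lfloor\varphi_\mu\rfloor$ whenever $i$ and $\mu$ lie in the same tree.

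Each other edge of the candidate must then have $\log|F_{\mu i}|$ in a prescribed interval of length $2W+2$. Given the entries on the forest, these events are independent, and each has probability at most $(2W+2)/T$. The probability that some tie graph has cycle rank above $\varepsilon N$ is thus at most
$$2^{(D+1)N}(2W+4)^{2N}\big((2W+2)/T\big)^{\varepsilon N},$$
which is below $e^{-N}$ for large $T$. ∎

**Lemma 2.** *Let $T\ge1$. With probability at least $1-e^{-N}$, every matching $\mathcal M$ of the graph, with row set $R$ and variable set $J$, satisfies*
$$|\det F_{R,J}|\ge e^{-7DN}\prod_{e\in\mathcal M}|F_e| .$$

*Proof.* Let $X$ be $T$-spread and $c\in\mathbb R$. For $s\le1/2$, the event $|1+c/X|<s$ confines $\log|X|$ to an interval of length at most $3s$. Hence $\mathbb E|1+c/X|^{-1/2}\le4$.

Place the matching on the diagonal of $F_{R,J}$. Condition on the other entries and reveal the diagonal entries in order. Each pivot of Gaussian elimination has the form $F_e+c$, where $c$ is known before $F_e$ is revealed. Therefore
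$$\mathbb E\Big(\prod_{e\in\mathcal M}|F_e|\big/|\det F_{R,J}|\Big)^{1/2}\le4^N .$$
Markov's inequality and a union bound over at most $2^{DN}$ matchings finish the proof. ∎

### B. Strong Edges Are Rare

We now prove Proposition 2(i). This is where the bound $\pi_\mu\ge\beta>0$, and hence $\lambda>1$, is needed.

**Lemma 3.** *For every $\delta>0$ there is $K=K(\lambda,D,\delta)$ such that the following holds at every near-stationary point for large $T$. Let $w\in\mathbb R^N$ and $U\subset S$ satisfy $|w_i|/2\le|x_i|\le2|w_i|$ for $i\in U$, and*
$$\sum_\mu\frac{(Fw)_\mu^2}{\Delta_\mu}+\sum_{i\notin U}\frac{w_i^2}{\gamma_i}\le20N. \tag{15}$$
*Then at most $\delta N$ edges have $|F_{\mu i}w_i|>K\sqrt{\Delta_\mu}$.*

*Proof.* Put $B_{\mu i}=F_{\mu i}w_i/\sqrt{\Delta_\mu}$, $m_\mu=\max_i|B_{\mu i}|$ and $R_t=\{\mu:m_\mu>t\}$. Fix a small $\varepsilon>0$.

Call a vertex *irregular* if its degree exceeds $H$ or its term in (15) exceeds $H^2$. There are at most $(D+20)N/H^2$ such vertices. Let $R_*$ be the set of rows that are irregular or adjacent to an irregular variable. By (10), we can choose $H=H(D,\varepsilon)\ge1$ so that $|R_*|\le\varepsilon N$. We shall find $L=L(D,\varepsilon)>1$ such that
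$$|R_{Lt}|\le(1-\beta)|R_t|+5\varepsilon N\qquad\text{for all }t\ge2H. \tag{16}$$

*Step 1: a matching.* Let $\mu\in R_{Lt}\setminus R_*$. Then $|\sum_iB_{\mu i}|\le H\le m_\mu/2$, so the row has two entries of absolute value at least $m_\mu/(2H)$. Select two such edges for each of these rows, and join $U$ to the ground. The result is contained in the tie graph of width $\log(2H)$ given by $\varphi_\mu=\log(m_\mu\sqrt{\Delta_\mu})$ and $\varphi_i=\log|w_i|$. Potentials at unused vertices are arbitrary.

Regard each of these rows as an edge between its two selected variables. By Lemma 1, deleting at most $\varepsilon N$ rows leaves a forest containing the ground edges. Root each tree, at the ground if it contains the ground. Assign to each remaining row its endpoint farther from the root. These endpoints are distinct. They lie outside $U$, because every vertex of $U$ is a child of the ground.

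We have thus matched a set $R'\subset R_{Lt}\setminus R_*$ to a set $J$ of regular variables outside $U$. It satisfies $|R'|\ge|R_{Lt}|-2\varepsilon N$, and $|B_{\mu i}|\ge m_\mu/(2H)$ on the matching.

*Step 2: singular values.* The matrix $\hat B=(B_{\mu i}/m_\mu)_{\mu\in R',i\in J}$ is a row and column rescaling of $F_{R',J}$. By Lemma 2, $|\det\hat B|\ge e^{-7DN}(2H)^{-N}$. Its entries have absolute value at most one, and each row and column has at most $H$ nonzero entries, so $\|\hat B\|\le H$.

Hence at most $\varepsilon N$ singular values are smaller than $s_0=(2H^2e^{7D})^{-1/\varepsilon}$. There is therefore a subspace $\mathcal E\subset\mathbb R^J$, of dimension at least $|R'|-\varepsilon N$, on which $\|\hat Bc\|\ge s_0\|c\|$.

*Step 3: the trace of $\Pi$.* Let $R=R_t\cup R_*$. For $c\in\mathcal E$ write $Bc=v+v'$, with $v$ supported on $R$ and $v'$ on its complement. Then
$$\|v\|\ge Lts_0\|c\|,\qquad\|v'\|\le tH\|c\| .$$
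We have $\Delta^{1/2}Bc=\sum_{i\in J}c_iw_iF_i$, so (4) gives $\|\Delta^{1/2}Bc\|_\Omega\le H\|c\|$. It follows that
$$\|\Delta^{1/2}v\|_\Omega\le(1+t)H\|c\|\le\frac{2H}{Ls_0}\|v\| .$$
Choose $L=2H/(s_0\sqrt\varepsilon)$. The square of the left side is $v^{\sf T}\Pi_{R,R}\,v$, and $c\mapsto v$ is injective on $\mathcal E$. So $\Pi_{R,R}$ has at least $\dim\mathcal E$ eigenvalues that are at most $\varepsilon$. Its other eigenvalues are at most one. By (8),
$$\beta|R|\le\operatorname{tr}\Pi_{R,R}\le|R|-|R'|+2\varepsilon N,$$
which gives (16).

Iterating (16) from $t=2H$, we find a constant $K$ with $|R_K|\le6\varepsilon N/\beta$. These rows touch at most $\sqrt{6D\varepsilon/\beta}\,N$ edges. This is at most $\delta N$ for small $\varepsilon$. ∎

*Proof of Proposition 2(i).* First take $w=\mathbf h$ and $U=\{i:|h_i|>2|a_i|\}$. On $U$ we have $|h_i|/2\le|x_i|\le2|h_i|$. Since $F\mathbf h=\mathbf r-\xi$, (1) and (8) bound the first sum in (15) by $8N$. The second is at most $4\sum_ib_i\le12N$. So at most $\delta N$ edges have $|F_{\mu i}h_i|>K\sqrt{\Delta_\mu}$.

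Next take $w=z$ and $U=\emptyset$. By (11), condition (15) holds when $\|\zeta\|^2\le20N$, an event of probability at least $0.95$. Suppose that an edge has $F_{\mu i}^2\,\mathbb Ez_i^2>K^2\Delta_\mu$. Since $z_i$ is Gaussian, $|F_{\mu i}z_i|>K\sqrt{\Delta_\mu}$ with probability at least $0.3$. Both events then occur with probability at least $1/4$. Taking expectations over $\zeta$ in Lemma 3 shows that there are at most $4\delta N$ such edges.

Thus at most $5\delta N$ edges have strength above $\sqrt2K$. Renaming the constants gives (i). ∎

### C. Counting the Measurements

*Proof of Proposition 2(ii).* Let $\varepsilon>0$ be small. By part (i), choose $K\ge1$ so that at most $\varepsilon N$ edges have strength above $K$. Put $\theta=\varepsilon/K$, and choose $K'$ so that at most $\theta N$ edges have strength above $K'$. We take $\eta\le\varepsilon$. Constants hidden in $O(\cdot)$ depend only on $D$. A *boundary edge* is one with exactly one end in $R\cup V$.

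*Step 1: from rows to energies.* Let $R_1$ be the set of rows of $R$ with no boundary edge of strength $\theta$ or more. Then $|R\setminus R_1|\le\theta N$. By (11), for $\mu\in R_1$ the coordinate $\zeta_\mu$ is a linear function of $(\zeta_i)_{i\in V}$, up to an error of standard deviation at most $\theta\deg(\mu)$.

The restriction of $\zeta$ to $R_1\cup V$ is therefore within mean square distance $\theta^2DN$ of a subspace of dimension $|V|$. Its covariance is at most the identity, so
$$\sum_{v\in R_1\cup V}(1-\pi_v)\le|V|+\theta^2DN .$$
Hence $\sum_{\mu\in R}(1-\pi_\mu)\le\sum_{i\in V}\pi_i+O(\varepsilon N)$. Summing (7) over $R$ and using (6), we obtain
$$|R|\le\sum_{v\in R\cup V}b_v+\sum_{\mu\in R}u_\mu+O(\varepsilon N). \tag{17}$$

*Step 2: breaking the graph into pieces.* We distinguish three kinds of variables:

- $i$ is *settled* if $i\in S$ and $|h_i|\le\theta|a_i|$;
- $i$ is a *source* if $i\in S$, it is not settled, and $|x_i|>\theta|a_i|$;
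- $i$ is *idle* otherwise, in which case $|x_i|\le\theta|a_i|$.

For a source, $h_i\ne0$ and $\theta/2\le|x_i/h_i|\le2/\theta$.

Let $B_{\mu i}=|F_{\mu i}h_i|/\sqrt{\Delta_\mu}$, which is at most $s_{\mu i}$. We shall remove edges, labelling each removed edge as *cut* or *opened*. Each opened edge places one *terminal* at each of its two ends. Each source also carries one terminal.

First cut all edges with $B_{\mu i}<\theta$. Among the others, open the boundary edges and those with $B_{\mu i}>K'$. This opens at most $2\theta N$ edges. The remaining edges, together with ground edges at the sources, lie in the tie graph given by $\varphi_\mu=\log\sqrt{\Delta_\mu}$ and $\varphi_i=\log|h_i|$, of width $\log\max(K',2/\theta)$. By Lemma 1, opening at most $\theta N$ more edges leaves a forest. Two sources in one tree would close a cycle through the ground. After we discard the ground, each tree therefore contains at most one source.

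At most $6\theta N$ terminals now come from opened edges. The trees with two or more terminals thus hold at most $12\theta N$ terminals in all. In each such tree, take the smallest subtree containing its terminals. Call a vertex of this subtree a *node* if it carries a terminal or has degree at least three in the subtree. There are at most $24\theta N$ nodes, and they divide the subtrees into at most $24\theta N$ paths.

On each path, cut the first and the last edge with $B_{\mu i}\le K$, if there are any. Let $Z$ consist of the nodes and the vertices that remain joined to a node along a path. Each vertex of the second type can be charged to a distinct edge with $B_{\mu i}>K$. Hence $|Z|\le25\varepsilon N$. Finally, open all remaining edges that touch $Z$.

Call the resulting connected components *pieces*. Each piece is one of the following:

- a tree that had at most one terminal and was left intact;
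- the middle part of a path with the subtrees attached to it, which has no terminal;
- a subtree that was attached to a vertex of $Z$, which has exactly one terminal;
- a single vertex of $Z$.

All boundary edges have been removed, so $R\cup V$ is a union of pieces. By (10) and the choice of $\theta$,
$$\#\{\text{opened edges}\}=O(\sqrt\varepsilon N),\qquad\sum_{\rm cut}B_{\mu i}\le\theta DN+48\theta KN=O(\varepsilon N). \tag{18}$$

*Step 3: the energy of a piece.* For a piece $\mathcal C$, let $\mathcal C'$ be the set of its variables that are not settled. Put
$$g=\sum_{\mu\in\mathcal C}r_\mu e_\mu+\sum_{i\in\mathcal C'}a_iF_i,\qquad E=\sum_{\mu\in\mathcal C}b_\mu+\sum_{i\in\mathcal C'}b_i .$$
Then $g\cdot\mathbf p=E$, and $\|g\|_\Omega\le\sqrt E$ by (4). Substituting $\mathbf r=F\mathbf h+\xi$ and $\mathbf a=\mathbf x-\mathbf h$ gives
$$g=\sum_{\mu\in\mathcal C}\xi_\mu e_\mu+\sum_{i\in\mathcal C'}x_iF_i+\sum_{i\in\mathcal C\text{ settled}}h_iF_i+\Big[\sum_{\mu\in\mathcal C}(F\mathbf h)_\mu e_\mu-\sum_{i\in\mathcal C}h_iF_i\Big].$$
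In the bracket, the edges that were not removed cancel. What is left is one term $\pm F_{\mu i}h_ie_\mu$ for each end in $\mathcal C$ of a removed edge.

So $g$ is a sum of elementary vectors, with one term for each terminal of $\mathcal C$. By (4) and (8), the other terms have $\Omega$-norm at most

- $|\xi_\mu|/\sqrt{\Delta_\mu}$ for each row,
- $\theta\sqrt{b_i}\le2\theta$ for each settled or idle variable,
- $B_{\mu i}$ for each end of a cut edge.

Let $n_{\mathcal C}$ be the sum of these bounds. If $\mathcal C$ has no terminal, (9) gives $E\le l\,n_{\mathcal C}$. If it has one terminal, the corresponding vector has $\Omega$-norm at most $\sqrt E+n_{\mathcal C}$. Then (9) gives
$$E\le l(\sqrt E+2n_{\mathcal C})\le\tfrac12l^2+\tfrac12E+2l\,n_{\mathcal C},$$
so that
$$E\le l^2+8n_{\mathcal C}. \tag{19}$$
For a single vertex of $Z$ we have $E\le l^2$ by (8).

*Step 4: summation.* Sum these bounds over the pieces in $R\cup V$, and add $b_i\le l^2$ for each settled variable in $V$. Settled variables and sources are distinct elements of $S$. By (1) and Cauchy–Schwarz,
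$$\sum_{\mu\in R}\frac{|\xi_\mu|}{\sqrt{\Delta_\mu}}\le\sqrt{Nu},\qquad\text{where }u=\sum_{\mu\in R}u_\mu .$$
With (18) and $l^2=\lambda+\eta$, we obtain
$$\sum_{v\in R\cup V}b_v\le\lambda|V\cap S|+8\sqrt{Nu}+O(\sqrt\varepsilon N).$$
Insert this in (17), and note that $u\le2N$ implies $u\le2\sqrt{Nu}$. For $\varepsilon$ small enough in terms of $D$ and $\delta$, this is (12). ∎

## V. Conclusion

We have shown that *iid* entries do not by themselves produce a hard phase in CS. When the nonzero entries are spread over enough scales, a Gaussian free energy with learned noise variances has only near-exact stationary points, at any rate above the signal density. On a general sparse graph, its stationary points are limited essentially by Hall's condition.

The proof makes $T$ and the noise amplification $C$ very large, and we make no claim about performance at practical sizes. It also relies on the correlations in $Q$, through (4) and (9), so it does not cover the product ansatz or the Bethe functional of [1]. It remains open how fast $T$ must grow as $\alpha$ approaches $\rho$, and whether a cheaper ansatz has the same property.
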